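# Redundant Cuts and the Oracle Complexity of Lewis Weight Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Barrier functions differ in how strongly they react to redundant inequalities. We determine what this reaction costs in a cutting plane method that cuts through the exact center and never deletes an inequality. Let the target lie in the unit $n$-cube and contain a ball of radius $2^{-L}$. For every fixed $p>0$, the $\ell_p$ Lewis weight center needs $O((nL)^{1+2/p})$ cuts, and in the worst case $\Omega((nL)^{1+2/p-\epsilon})$ cuts, once $n$ and $L/\ln n$ exceed constants depending on $p$ and $\epsilon$. The same exponent governs every center defined by a smooth ellipsoidal penalty that vanishes to order $p$. Among differentiable convex penalties, the optimal bound $O(nL)$ holds exactly for those that ignore distant inequalities altogether. If $p\ge1$ may vary and $L\ge n$, the Lewis weight center is optimal if and only if $p=\Omega(\ln L)$.

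## Introduction

A *cutting plane method* looks for a point of a convex set that is known only through a separation oracle. If the set lies in the unit $n$-cube and contains a ball of radius $2^{-L}$, the optimal number of oracle calls is of order $nL$, see [13]. In 1988 Tarasov, Khachiyan and Erlikh [14] attained this order by querying the center of the largest inscribed ellipsoid.

That center depends only on the current polytope. The center of a barrier function also depends on the inequalities that describe it, including old cuts that have become redundant. For the analytic center with all cuts retained, Goffin, Luo and Ye [5] proved a bound that is exponential in $L$. The polynomial methods of Vaidya [15], Atkinson and Vaidya [2] and Anstreicher [1] delete inequalities, as do their faster successors [6, 9]; see also the survey [11].

Redundancy has been studied most closely for path-following methods. Deza, Nematollahi and Terlaky [4] used it to bend the central path along the edges of the Klee-Minty cube [7]. Nematollahi and Terlaky [12] began the corresponding study of the volumetric barrier. They observed that $h$ copies of an inequality push the analytic center of a segment to a distance of about $h^{-1}$ from the boundary, but the volumetric center only to about $h^{-1/3}$. The $\ell_p$ *Lewis weight barriers* of Lee and Sidford [8], built on [3, 10], extend this comparison to a continuous scale. The value $p=2$ gives the volumetric barrier, and the sensitivity to redundancy decreases as $p$ grows.

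In [4, 12] the redundant inequalities are planted in the input. We ask how much harm is done by those that an algorithm produces itself, starting from a plain cube, and we answer this along the whole scale. The method is polynomial for every $p>0$, and its exponent is $1+2/p$. We also characterize the convex penalties for which redundancy does no harm. We know of no published bounds of this kind for Lewis weight centers.

Our upper bounds follow Vaidya's plan [15] of tracking the minimum of the barrier. The factor $m^{1/(p+2)}$ for $m$ inequalities also occurs in the self-concordance analysis of [8]. Most of the work is in the lower bound. As in the Klee-Minty cube, each level of the construction contains complete copies of the level below.

## 1 Cutting Planes and Barriers

This section defines the barriers and proves their basic properties. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

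A *penalty* is a continuous function $\varphi:[0,\infty)\to[0,\infty)$, continuously differentiable on $(0,\infty)$, such that $\varphi(0)=0$, $\varphi\not\equiv0$, and $\varphi(t^{1/q})$ is convex in $t$ for some $q\in(0,1]$. The function $w(t)=t\varphi'(t)$ is then nondecreasing and unbounded, and

$$\varphi(tr)\ge\varphi(t)+w(t)\,\frac{r^q-1}{q}\qquad(r\ge0).\tag{1}$$

In particular, $\varphi\le w/q$. A penalty has *order* $p>0$ if it is $C^2$ on $(0,\infty)$, with $w(t)=\Theta(t^p)$ and $t^2\varphi''(t)=O(t^p)$ as $t\to0$. These estimates then hold on every bounded interval. The main example is $\varphi_p(t)=t^p/p$, with $q=\min\{p,1\}$.

For a list $\mathcal A$ of vectors spanning $\mathbb R^n$, put

$$\Gamma(\mathcal A)=\min_{B}\Big\{-\ln|\det B|+\sum_{a\in\mathcal A}\varphi(|B^Ta|)\Big\},$$

where $B$ ranges over invertible matrices. The minimum exists because $\varphi$ grows at least like $t^q$.

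Consider $m$ inequalities with nonzero normals $a_j$ and slacks $s_j(x)=a_j^Tx-b_j$, describing a bounded polytope with nonempty interior. Repetitions are allowed. The vectors $a_j/s_j(x)$ are the *rows* at $x$, and the *barrier* is

$$\Psi(x)=\Gamma\big(a_1/s_1(x),\dots,a_m/s_m(x)\big)=\min_BF(x,B),$$

where $F(x,B)$ is the expression in braces. Related extremal ellipsoids appear in convex geometry [16]. For an optimal $B$ at $x$, write

$$B^Ta_j/s_j(x)=t_j\xi_j,\qquad t_j>0,\quad|\xi_j|=1,\qquad w_j=w(t_j).$$

**Lemma 1.1.** *The following statements hold for every penalty.*

*(i) $\sum_jw_j\xi_j\xi_j^T=I$. Hence the weights $w_j$ sum to $n$, parallel rows have total weight at most $1$, and the $t_j$ are bounded by a constant depending only on $\varphi$.*

*(ii) Let $x'$ be interior and $B'B'^T=Be^{2S}B^T$, where $S$ is symmetric with eigenvalues $\sigma_i$ and orthonormal eigenvectors $v_i$. Put $u_j=s_j(x')/s_j(x)-1$, $l_j=\ln(1+u_j)$ and $D_q(y)=(e^{qy}-1-qy)/q$. Then*

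$$F(x',B')-\Psi(x)\ge\sum_{i,j}w_j(\xi_j^Tv_i)^2D_q(\sigma_i-l_j)-\sum_jw_jl_j.$$

*(iii) $\Psi$ is strictly convex, tends to infinity at the boundary, and has gradient $-\sum_jw_ja_j/s_j$.*

*(iv) If the rows split into two groups supported on disjoint sets of coordinates, then $\Gamma$ is the sum of its values on the groups, and it has a block diagonal optimal matrix.*

*Proof.* In the notation of (ii), $\ln|\det B'|=\ln|\det B|+\operatorname{tr}S$, and the $j$-th argument of $\varphi$ becomes $t_j|e^S\xi_j|e^{-l_j}$. Differentiating at $S=0$, $x'=x$ gives (i). For (ii), apply (1), then Jensen's inequality $|e^S\xi_j|^q\ge\sum_i(\xi_j^Tv_i)^2e^{q\sigma_i}$, and then (i).

By (i) and (ii), $\Psi(x')>\Psi(x)-\sum_jw_ju_j$ for $x'\ne x$. Also $\Psi\le F(\cdot,B)$, with equality at $x$. This gives strict convexity and the gradient. Since the $t_j$ are bounded, the polytope contains an ellipsoid centered at $x$ whose matrix is a fixed multiple of $B$. Thus $\det B\to0$ at the boundary, which completes (iii).

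In (iv), the penalties depend only on the diagonal blocks of $BB^T$. Deleting the other blocks does not decrease the determinant, by Fischer's inequality. $\square$

Part (i) applies to any list $\mathcal A$, zero vectors being ignored. The minimizer of $\Psi$ is the *$\varphi$-center*. It commutes with invertible affine maps, and it does not change if $\varphi(t)$ is replaced by $\varphi(ct)$ with $c>0$.

The *$\varphi$-center method* starts from the $2n$ inequalities of $[0,1]^n$. It queries the center $\hat x$, receives a vector $a\ne0$, appends the central cut $a^T(x-\hat x)\ge0$, and repeats. Nothing is ever deleted.

## 2 Comparison of the Barriers

We list four observations on these barriers. The last two are informal and serve only as a guide to the proofs.

1. For $\varphi_p$, Lemma 1.1(i) reads $(BB^T)^{-1}=\sum_jw_j^{1-2/p}a_ja_j^T/s_j^2$. So the $w_j$ are the $\ell_p$ Lewis weights, and $\Psi$ is the barrier of [8] up to an additive constant. For $p=2$ it is the volumetric barrier.

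2. On the segment $0\le x\le1$, with $x\ge0$ repeated $h$ times, $\varphi_p$ gives $\Psi=\frac1p\ln(hx^{-p}+(1-x)^{-p})$ up to a constant. The center is $1-1/(1+h^{1/(p+1)})$. The two formulas in [12] are the cases $p\to0$ and $p=2$.

3. Among $M$ well spread inequalities at unit distance, $B$ has size $M^{-1/p}$. Moving a distance $\delta$ away from a new cut costs about $\delta^2+1/(M\delta^p)$. Thus one cut may raise $\min\Psi$ by as little as $M^{-2/(p+2)}$. Further cuts in the same direction gain more, so a slow run has to keep changing direction.

4. As a coordinate $z$ is driven to zero, an old cut $z\le c\,\ell(x)$ turns into a redundant copy of $\ell(x)\ge0$. In this way the method manufactures repeated inequalities.

## 3 Goal and Results

For $n\ge2$ and $L\ge1$, let $N_\varphi(n,L)$ be the largest number of cuts in a run of the $\varphi$-center method after which the polytope still contains a ball of radius $2^{-L}$. A target containing such a ball is found within $N_\varphi(n,L)+1$ oracle calls. Conversely, an extremal run consists of valid oracle answers when the target is the interior of the remaining ball. Our goal is to determine the growth of $N_\varphi$.

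**Theorem 3.1.** *Let $\varphi$ be a penalty of order $p\in(0,\infty)$.*

*(a) There is $C=C(\varphi)$ such that $N_\varphi(n,L)\le C(nL)^{1+2/p}$ whenever $L\ge\ln n$.*

*(b) For every $\epsilon>0$ there are $c,C_0,n_0>0$, depending on $\varphi$ and $\epsilon$, such that*

$$N_\varphi(n,L)\ge c\,(nL)^{1+2/p-\epsilon}\qquad\text{whenever }n\ge n_0\text{ and }L\ge C_0\ln n.$$

Part (b) covers both a fixed dimension with $L\to\infty$ and a growing dimension with $L$ logarithmic in $n$. Hence the exponent cannot be lowered in either variable.

**Theorem 3.2.** *Let $\varphi$ be a convex penalty. If $\varphi$ vanishes on an interval $[0,\tau]$ with $\tau>0$, then $N_\varphi(n,L)=O(nL)$. Otherwise $N_\varphi(n,L)/(nL)\to\infty$ as $L\to\infty$, uniformly in $n\ge2$.*

So within this class, an optimal method has to give distant inequalities weight exactly zero.

**Theorem 3.3.** *There are absolute constants $c,C,L_0>0$ such that, for all $p\ge1$, $n\ge2$ and $L\ge\max\{L_0,\ln n\}$,*

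$$c\,nL^{1+1/(4p+4)}\le N_{\varphi_p}(n,L)\le C(nL)^{1+2/p}.$$

*In particular, in the range $L\ge n$, a choice $p=p(n,L)\ge1$ gives $O(nL)$ cuts if and only if $p=\Omega(\ln L)$.*

**Scope.** The theorems count oracle calls for the feasibility problem, with exact centers and a worst-case oracle. We do not know whether $\epsilon$ can be removed from Theorem 3.1(b), nor the exact exponent in a given small dimension.

## 4 Proofs

Throughout, $\theta=1/(p+2)$. Other auxiliary symbols are local to each subsection.

### 4.1 The upper bounds

Suppose that there are at most $m$ inequalities and that $w(\tau)\le1/(2m)$. By Lemma 1.1(i),

$$\sum_{j:\,t_j>\tau}w_j(\xi_j^Tv)^2\ge\tfrac12\qquad\text{for every unit vector }v.\tag{2}$$

**Lemma 4.1.** *Under these assumptions, for every $s\in(0,1]$, a central cut raises $\min\Psi$ by at least $\min\{q/14,\ s^2/8,\ \varphi(\tau/(es))\}$.*

*Proof.* Let $x$ be the old center and $a$ the new normal. Take any $B'$ and any interior point $x'$ of the new polytope. Put $v=B^{-1}(x'-x)$ and $E=F(x',B')-\Psi(x)\ge0$, where $F$ and $\Psi$ refer to the old system. We must bound from below the sum of $E$ and the penalty of the new row. We may assume $E<q/14$.

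Since $\sum_jw_ju_j=0$ at the center, Lemma 1.1(ii) gives

$$E\ge\sum_{i,j}w_j(\xi_j^Tv_i)^2\big[D_q(\sigma_i-l_j)+D_1(l_j)\big].$$

For fixed $i$ the coefficients sum to one, so some bracket is below $q/14$. Since $D_q(y)>q/14$ for $|y|\ge1/2$, and likewise for $D_1$, we get $|\sigma_i|\le1$. Hence the new row has penalty

$$\varphi\Big(\frac{|B'^Ta|}{a^T(x'-x)}\Big)\ge\varphi\Big(\frac1{e|v|}\Big).$$

This proves the claim if $\tau|v|\le s$. Otherwise use $D_1(l_j)=u_j-\ln(1+u_j)\ge\frac14\min\{u_j^2,|u_j|\}$ and $u_j=t_j\xi_j^Tv$. With (2), they give $E\ge\frac18\min\{\tau^2|v|^2,\tau|v|\}\ge s^2/8$. $\square$

For the initial cube, Hadamard's inequality gives $\min\Psi\ge n\min_t(\varphi(t)-\ln t)$. This is at least $-O(n)$, and it is positive for $\varphi_p$. If a ball of radius $2^{-L}$ remains, evaluating $F$ at its center with $B=2^{-L}\tau I$ gives

$$\min\Psi\le nL+n\ln(1/\tau)+1/(2q).$$

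If $\varphi$ vanishes on $[0,\tau]$, this $\tau$ works for all $m$. Lemma 4.1 with a small fixed $s$ then gives a constant gain per cut. This proves the first half of Theorem 3.2.

Let $\varphi$ have order $p$, and consider a run of $N\ge2n$ cuts with $m=N+2n$. Take $\tau=\Theta(m^{-1/p})$ and $s=m^{-\theta}/6$. Each cut gains $\Omega(m^{-2\theta})$, so

$$m^{1-2\theta}=O\big(n(L+\ln m)\big).$$

Hence $m^{1-2\theta}=O(n(L+\ln n))$. Since $1/(1-2\theta)=1+2/p$, this proves Theorem 3.1(a).

For $\varphi_p$ with $p\ge1$, take $q=1$ and $\tau=(2m)^{-1/p}$. Since $2p(e/6)^p\le1$, the gain is at least $m^{-2\theta}/288$. All constants above are then absolute, which proves the upper bound in Theorem 3.3.

### 4.2 A planar construction

We prove the lower bounds in Theorems 3.2 and 3.3. Let $\varphi$ be convex and positive on $(0,\infty)$, and rescale its argument so that $\varphi(1)=1$. Then $\varphi(t)\le w(t)\le\varphi(2t)$, all $t_j\le1$, and $\varphi(t)\le t$ on $[0,1]$.

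By Lemma 1.1(iv), $N_\varphi(n,L)\ge\lfloor n/2\rfloor N_\varphi(2,L)$. So we work in the plane, with coordinates $(y,z)$ and with $L$ larger than an absolute constant.

We first show that the center $x$ and any feasible point $x'$ satisfy

$$s_j(x')\le33m\,s_j(x).\tag{3}$$

Since $\sum w_ju_j=0$ and $u_j\ge-1$, we have $\sum w_j|u_j|\le4$. With $v=B^{-1}(x'-x)$, inequality (2) for $\tau=1/(4m)$ gives $\sum w_j|u_j|\ge|v|/(8m)$. Thus $|u_j|\le|v|\le32m$, which is (3).

**First phase.** Make central cuts $z\le c_jy$ until the slope is at most $2^{-L/4}$, or until $L^2$ cuts have been made. The slopes decrease, and $c_1=1$. Since $(1,c_j)$ is feasible, (3) gives $c_{j+1}\ge c_j/L^3$. If $L^2$ cuts are made, a disc of radius $2^{-L}$ remains and we are done. Otherwise the last slope $c$ lies between $2^{-L/4}L^{-3}$ and $2^{-L/4}$, and at least $\sqrt L$ slopes exceed $2^{-L/8}$.

At any later center, let $\lambda=(1/y,0)$ and $\lambda'=(0,1/z)$ be the rows of $y\ge0$ and $z\ge0$. A cut with slope above $2^{-L/8}$ has row $\lambda+r(\lambda-\lambda')$ with $0<r\le2^{1-L/8}$. One of these cuts has weight at most $2/\sqrt L$. Hence

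$$|B^T\lambda|\le\beta+2^{2-L/8}\le2\beta,\qquad\text{where }\beta=\varphi^{-1}(2/\sqrt L).$$

**Second phase.** Make central cuts $y\le y_k$ for $k=1,2,\dots$, and put $y_0=1$. Consider the center whose first coordinate is $y_{k+1}$, and let $r_j=y_{k+1}/(y_j-y_{k+1})$ for $j\le k$.

The inequalities $y\le y_j$ have total weight at most $1$, and $z\le1$ has weight at most $1/4$. So the homogeneous inequalities have total weight at least $3/4$. Stationarity of $\Psi$ in the direction $(y,z)$ now gives $\sum_{j\le k}w_jr_j\ge1/2$. Since $w_j\le\varphi(4\beta r_j)$, we obtain

$$\sum_{j\le k}r_j\ge\rho,\qquad\text{where }\rho\,\varphi(4\beta\rho)=\tfrac12.$$

Put $\ell_k=\ln(y_k/y_{k+1})$ and $A_k=\sum_{j\le k}y_k/y_j$. Then $\rho\le A_k/(e^{\ell_k}-1)$, and therefore

$$A_{k+1}=1+A_ke^{-\ell_k}\le1+A_k-\rho(e^{\ell_k}-1)(1-e^{-\ell_k})\le1+A_k-\rho\ell_k^2.$$

Summing gives $\sum_{k<N}\ell_k^2\le N/\rho$, so $y_N\ge e^{-N/\sqrt\rho}$. After $N=\lfloor L\sqrt\rho/4\rfloor$ cuts, the triangle $\{0\le z\le cy,\ y\le y_N\}$ still contains a disc of radius $2^{-L}$.

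As $L\to\infty$ we have $\beta\to0$, hence $\rho\to\infty$. This completes the proof of Theorem 3.2. For $\varphi(t)=t^p$ we have $\rho=L^{1/(2p+2)}/4$, which completes the proof of Theorem 3.3.

### 4.3 A recursive construction

Call $\Phi:\mathbb R^d\to\mathbb R\cup\{\infty\}$ *admissible* if it is finite exactly on a nonempty bounded open convex set, tends to infinity at the boundary of that set, and $\Phi-|x|^2$ is convex. Put

$$D^2\Phi(x;u)=\limsup_{t\to0}t^{-2}\big[\Phi(x+tu)+\Phi(x-tu)-2\Phi(x)\big].$$

If $D^2\Phi(x;u)\le\Lambda|u|^2$ on an open convex subset of the domain, then $\Phi-\Lambda|x|^2/2$ is concave there, by Schwarz's criterion. So $\Phi$ has a $\Lambda$-Lipschitz gradient on that subset.

Consider the following game, with parameters $R$, $\Lambda$ and a unit vector $b$. In round $k=0,1,\dots$, an opponent shows an admissible $\Phi_k$ and a point $x_k$ with $\Phi_k(x_k)\le\min\Phi_k+1$. The player answers with $a_k\ne0$. Put $\delta_k(x)=a_k^T(x-x_k)/|a_k|$. The opponent obeys two rules.

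- **(R1)** $\Phi_{k+1}\ge\Phi_k$ everywhere, $\Phi_{k+1}=\infty$ where $\delta_k\le0$, and $\Phi_{k+1}\le\Phi_k+\Lambda\delta_k^{-p}$ where $\delta_k\ge1$.
- **(R2)** Whenever $\Phi_k(x)<\min\Phi_0+R^2$,
$$D^2\Phi_k(x;u)\le\Lambda|u|^2+\Lambda\sum_{l<k}\frac{(a_l^Tu)^2}{|a_l|^2\,\delta_l(x)^{p+2}}.$$

Round $k$ is *good* if $|a_k-b|\le1/\Lambda$ and $\min\Phi_k\le\min\Phi_0+R^2/2$.

**Lemma 4.2.** *For every $p>0$ and $\alpha\in[0,2)$ there are $\eta>0$ and $d_0$ with the following property. If $d\ge d_0$, $R$ is sufficiently large and $\Lambda=R^\eta$, the player can make the first $\lfloor R^\alpha\rfloor$ rounds good.*

*Proof.* The case $\alpha=0$ is trivial. Put $\lambda=p/(4p+8)$. We assume the lemma for $\alpha$, with parameters $\eta'$ and $d_0'$, and prove it for $\alpha^+=\alpha+\lambda(2-\alpha)/2$. Iteration then reaches every exponent below $2$. The player stops after $\lfloor R^{\alpha^+}\rfloor$ rounds, so there are never more than $R^2$ cuts.

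**Parameters.** Set

$$G=\frac R\Lambda,\quad\rho=R^{1-\lambda},\quad r=\frac\rho{\Lambda^5},\quad H=\Lambda^3R^{1-2\lambda},\quad h=R^{1-3\lambda},\quad K=\Big\lfloor\frac{R^{2\lambda}}{\Lambda^8}\Big\rfloor.$$

Note that $GH=\Lambda^2\rho^2$ and $h^{p+2}=R^{2+p/4}$. For small $\eta$ and large $R$ we have $r^{\eta'}\ge\Lambda^6$, $K\lfloor r^\alpha\rfloor\ge R^{\alpha^+}$, and

$$\max\{KH,\rho\}\le G/\Lambda^4,\qquad8h\le H,\qquad10Gh\le r^2,\qquad\Lambda R^2(h/2)^{-p}\le h^2.\tag{4}$$

Take $d_0>\max\{d_0',\,2+4\lambda/\eta\}$. By a packing argument, there are unit vectors $y_1,\dots,y_K$ orthogonal to $b$ with $y_i^Ty_j\le1-1/\Lambda$ for $i\ne j$.

**Cells.** Let $f=\Phi_0$, normalized so that $\min f=f(0)=0$. By (R2), $\nabla f$ is $\Lambda$-Lipschitz on $\{f<R^2\}$. This set therefore contains the ball of radius $R/\sqrt\Lambda$ about $0$.

Let $c_0$ minimize $f-Gb^Tx$. Then $|c_0|^2\le f(c_0)\le G|c_0|$, so $|c_0|\le G$, $f(c_0)\le G^2$ and $\nabla f(c_0)=Gb$. On the ball $U$ of radius $G/\Lambda^3$ about $c_0$, we have $|\nabla f/G-b|\le\Lambda^{-2}$. Consequently there are points $c_i=c_0+\rho y_i+\tau_ib$, for $1\le i\le K$, with

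$$f(c_i)=f(c_0)+iGH\le2G^2,\qquad|\tau_i|\le\rho+2iH,\qquad|\tau_j-\tau_i|\le\rho+2|j-i|H.$$

Put $g_i=\nabla f(c_i)/G$, and define the cells

$$Q_i=\{x:\ |x-c_i|\le2r,\ \ g_i^T(x-c_i)\ge-h\}\subset U.$$

By (R1) and admissibility, for all $x$ and $k$,

$$\Phi_k(x)\ge f(x)\ge f(c_i)+Gg_i^T(x-c_i)+|x-c_i|^2.\tag{5}$$

For $j>i$ and $x\in Q_j$, we claim that

$$|x-c_i|\le4\rho+2(j-i)H,\qquad g_i^T(x-c_i)\ge(j-i)H/2.\tag{6}$$

The first bound is immediate. The second follows from (4) and

$$Gg_i^T(x-c_i)\ge f(x)-f(c_i)-\tfrac\Lambda2|x-c_i|^2\ge(j-i)GH-Gh-16\Lambda\rho^2-4\Lambda(j-i)^2H^2.$$

The strategy has $K$ phases of two parts each. It maintains the following invariant: *every cut of phase $i$ has $\delta_k\ge h$ on every cell $Q_j$ with $j>i$.*

**First part of phase $i$.** Play $a_k=g_i$ up to and including the first round in which $g_i^T(x_k-c_i)\ge-h$.

In each of these rounds, all earlier cuts have $\delta_l(c_i)\ge h/2$. So (R1) and (4) give $\min\Phi_k\le f(c_i)+h^2$, and the round is good. By (5),

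$$g_i^T(x_k-c_i)\le(h^2+1)/G\le h.$$

With (6), this proves the invariant for these cuts. If this part does not end, the required number of good rounds is reached within it.

Let $\Phi^*$ be the function shown after this part. All cuts so far have $\delta_l\ge h$ at the point $c_i+4hb\in Q_i$. Hence $\min\Phi^*\le f(c_i)+9Gh$. The last cut confines the domain of $\Phi^*$ to $g_i^T(x-c_i)>-h$. From (4) and (5) we conclude that, in all later rounds,

$$\Phi_k(x)<\min\Phi^*+r^2\quad\Longrightarrow\quad x\in Q_i\ \text{ and }\ \Phi_k(x)<R^2/2.\tag{7}$$

**Second part of phase $i$.** Let $b_i$ be the unit vector in the direction of $g_i-\Lambda^{-2}y_i$. Let $E$ be the hyperplane spanned by $b_i$ and $\{g_i,y_i\}^\perp$, and let $\pi$ be the orthogonal projection onto $E$. The player now uses only vectors in $E$, and looks at the functions

$$\bar\Phi_k(\bar x)=\min\{\Phi_k(x):\ \pi x=\bar x\}$$

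and the points $\pi x_k$. We verify that this is a game on $E$ with parameters $r$ and $r^{\eta'}$. Admissibility, approximate minimality and (R1) pass directly to $\bar\Phi_k$.

For (R2), suppose that $\bar\Phi_k(\bar x)<\min\Phi^*+r^2$, and let $x$ attain the minimum over the fiber. By (7), $x\in Q_i$ and (R2) holds for $\Phi_k$ at $x$. A unit vector in $\operatorname{span}(g_i,y_i)$ orthogonal to $g_i$ has inner product at least $1/(4\Lambda^2)$ with $b_i$, in absolute value. So every $\bar u\in E$ equals $\pi u$ for some $u\perp g_i$ with $|u|\le4\Lambda^2|\bar u|$. Moreover $D^2\bar\Phi_k(\bar x;\bar u)\le D^2\Phi_k(x;u)$. In the bound (R2) for the latter:

- the cuts of the first part contribute zero;
- the cuts of earlier phases contribute at most $|u|^2$, by the invariant and (4);
- the cuts of the second part satisfy $a_l^Tu=a_l^T\bar u$.

Since $32\Lambda^5\le r^{\eta'}$, rule (R2) holds on $E$.

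By the induction hypothesis, the player makes $\lfloor r^\alpha\rfloor$ good rounds on $E$ with direction $b_i$. In these rounds $|a_k-b_i|\le\Lambda^{-6}$, and $x_k\in Q_i$ by (7). They are good in the original game too, by (7) and $|b_i-b|\le4\Lambda^{-2}$.

It remains to check the invariant. A positive multiple $a$ of $a_k$ lies within $2\Lambda^{-6}$ of $g_i-\Lambda^{-2}y_i$. For $x\in Q_j$ with $j>i$, we have $-y_i^T(x-x_k)\ge\rho/\Lambda-4r$. Together with (6), this gives

$$a^T(x-x_k)\ge\frac{(j-i)H}2+\frac\rho{\Lambda^3}-8r-\frac{2}{\Lambda^6}\big(5\rho+2(j-i)H\big)\ge\frac H4.$$

As $|a|\le2$, we get $\delta_k(x)\ge h$. The $K$ phases provide at least $K\lfloor r^\alpha\rfloor\ge R^{\alpha^+}$ good rounds. $\square$

### 4.4 Steering the center

We will play this game at many different places, so we need a way to move the center between them. From now on $\varphi$ has order $p$, and $\kappa=\min\{p,1\}$. By affine invariance, we may start from the box

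$$(x,z)\in[-2,2]^d\times[0,1]^{n-d}.$$

Implied constants in this subsection depend only on $\varphi$ and $d$.

A *form* is a function $\ell(x)=1+v^Tx$ with $|v|\le\nu$. A *ceiling* of $z_i$ is an inequality $z_i\le h(x)$, where $h$ is a positive multiple of a form. The bound $z_i\le1$ is the first ceiling of $z_i$. Any form can be used for a central cut that is a ceiling. Every cut below is either a ceiling or a *working cut*, by which we mean a cut involving only $x$.

**Lemma 4.3.** *There are constants $\rho,\nu,c_0>0$ such that consecutive ceilings $h,h'$ of a coordinate satisfy $c_0\le h'/h\le e^{-1/\rho}$ on $[-2,2]^d$. Moreover, every center satisfies $z_i\le e^{-2/\rho}h(x)$, where $h$ is the newest ceiling of $z_i$.*

*Proof.* We use induction over the run. Fix a center and a coordinate $z=z_i$. Let $h_0,h_1,\dots$ be its ceilings, newest first, and put $r_j=z/(h_j(x)-z)$. By induction, $r_j\le1/(e^{j/\rho}-1)$ for $j\ge1$. Thus $\sum_{j\ge1}r_j^\kappa=O(\rho\ln\rho)$ for $\rho\ge4$.

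Use the index $*$ for the inequality $z\ge0$, and put $r_*=1$. Stationarity in $z$ gives $w_*=\sum_{j\ge0}w_jr_j$. Let $e_z$ be the unit vector of this coordinate, and let $Y=|B^{-1}ze_z|$. Lemma 1.1(i), in the direction $B^{-1}e_z$, gives

$$\sum_jw_j\Big(\frac{r_j}{t_jY}\Big)^2=1,\qquad\frac{r_j}{t_jY}\le1,$$

where $j$ includes $*$. Since $w_j=O(t_j^\kappa)$, it follows that $Y^\kappa=O(1+r_0^\kappa+\rho\ln\rho)$. Also $1\ge w_*\ge w_0r_0=\Omega(r_0^{p+1}/Y^p)$. Therefore

$$r_0^{\kappa(p+1)/p}=O(1+r_0^\kappa+\rho\ln\rho),$$

with a constant independent of $\rho$. The exponent on the left exceeds one. So we can fix $\rho$ large enough that $r_0\le\rho/4$, which gives $z/h_0\le e^{-2/\rho}$.

With $\rho$ fixed, $Y=O(1)$. Hence $w_*=\Omega(Y^{-p})=\Omega(1)$, while $w_*\le\sum_{j\ge0}r_j=O(z/h_0)$. Thus $z/h_0=\Omega(1)$.

Choose $\nu$ so that $|\ln\ell|\le1/(4\rho)$ on $[-2,2]^d$ for every form. For a new central ceiling $h'$, the ratio $h'/h_0$ equals $z/h_0$ at the center and varies over the box by a factor of at most $e^{1/\rho}$. This completes the induction. $\square$

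Now suppose that each $z_i$ either has never been cut, in which case we put $\ell_i=1$, or has its last $J$ ceilings of one common form $\ell_i$. Call these ceilings, or the sole ceiling, *current*, and call the earlier ones *old*.

The *reduced system* in $\mathbb R^d$ consists of the bounds on $x$, the working cuts, and one inequality $\ell(x)\ge0$ for each old ceiling with a nonconstant form $\ell$. Let $W$ be its barrier, and put $g=-\sum_i\ln\ell_i$.

**Lemma 4.4.** *Suppose that at most $k$ of the $\ell_i$ are nonconstant and that there are $m'$ old ceilings. Suppose also that the optimal matrices of the reduced system have norm at most $\mu\le1$ at every interior point. Then the $x$-part of the center of the full system minimizes $W+g$ up to an error*

$$O\big(kJ\mu^{\min\{p,2\}}+m'e^{-\kappa J/\rho}\big).\tag{8}$$

*Proof.* Let $\zeta_i$ be $z_i$ divided by its newest ceiling. Consider any interior point with all $\zeta_i\le e^{-2/\rho}$.

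The rows are the differentials of the logarithms of the slacks. Express them in the coordinates $(x,\ln\zeta)$. The Jacobian determinant is $\prod_iz_i$, so

$$\Psi=\Gamma(\mathcal A)+g(x)-\sum_i\ln\zeta_i+\text{const},$$

where $\mathcal A$ is the transformed list. Put $\lambda_i=\nabla\ln\ell_i(x)$. For a ceiling $h$ of $z_i$, put $\lambda=\nabla\ln h(x)$ and $r=z_i/(h-z_i)$. The table shows the rows of $\mathcal A$ and of a simplified list $\mathcal A^\circ$.

| inequality | row in $\mathcal A$ | row in $\mathcal A^\circ$ |
|---|---|---|
| involving only $x$ | $(a/s,\,0)$ | $(a/s,\,0)$ |
| $z_i\ge0$ | $(\lambda_i,\,e_i)$ | $(0,\,e_i)$ |
| current ceiling | $(\lambda_i,\,-re_i)$ | $(0,\,-re_i)$ |
| old ceiling | $(1+r)(\lambda,0)-r(\lambda_i,e_i)$ | $(\lambda,\,0)$ |

For a current ceiling, $r$ depends only on $\zeta_i$. For an old one, $r=O(e^{-J/\rho})$. By Lemma 1.1(iv), $\Gamma(\mathcal A^\circ)$ equals $W(x)$ plus a function of $\zeta$.

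Since $\varphi'(t)=O(t^{p-1})$, for bounded $t,t'\ge0$ we have

$$|\varphi(t)-\varphi(t')|=O(|t-t'|^\kappa),\qquad\varphi\big(\sqrt{t^2+t'^2}\big)-\varphi(t)=O\big(t'^{\,\min\{p,2\}}\big).$$

Insert the block diagonal optimal matrix of $\mathcal A^\circ$ into the expression for $\mathcal A$. By these estimates and Lemma 1.1(i), the difference $\Gamma(\mathcal A)-\Gamma(\mathcal A^\circ)$ is at most (8).

Conversely, take an optimal $B$ for $\mathcal A$. After multiplying it on the right by an orthogonal matrix, we may assume that

$$B^T(u,u')=(B_1^Tu+B_2^Tu',\ B_3^Tu').$$

Lemma 1.1(i), applied to the bounds on $x$ and to $z_i\ge0$, gives $\|B_1\|=O(1)$ and $|B^T(\lambda_i,e_i)|=O(1)$. Use $\operatorname{diag}(B_1,B_3)$ for $\mathcal A^\circ$. The determinant is unchanged. The penalties of the first three kinds of rows do not increase, and that of an old ceiling changes by $O(r^\kappa)$. So $\Gamma(\mathcal A^\circ)-\Gamma(\mathcal A)$ is also at most (8).

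Thus $\Psi$ equals $W+g$ plus a function of $\zeta$, up to the error (8). By Lemma 4.3, this applies at the center. It also applies at the point with the same $\zeta$ whose $x$-part minimizes $W+g$. Comparing these two points proves the lemma. $\square$

### 4.5 Proof of Theorem 3.1(b)

Choose $\beta\in(0,2\theta)$ with $1/(1-\beta)>1+2/p-\epsilon$. Choose $\alpha\in(0,2)$ and $\gamma\in(0,\theta)$ with $\alpha(\theta-\gamma)\ge\beta$. Take $\eta$ and $d_0$ from Lemma 4.2, and put $\gamma'=\frac12\min\{\gamma,\eta(\theta-\gamma)\}$. Fix $d\ge d_0$ with

$$d-1>\max\{2p+4,\ 2/\gamma'\}.$$

Implied constants now depend only on $\varphi$ and $\epsilon$. Let $S$ be a large integer, $\omega=S^{-\gamma'}$ and $J=\lceil C_1\ln S\rceil$. The constants $C_1$ and $k>d$ are fixed below.

**The schedule.** A *stage* selects $k$ of the $z$-coordinates and has three steps.

1. Cut each selected coordinate $J$ times, using one form per coordinate. The first $d$ forms are $1+\nu x_1,\dots,1+\nu x_d$. The others all equal $1+v^Tx$, for a vector $v$ that depends on the stage.
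2. Make some working cuts.
3. Cut each selected coordinate $J$ times with the form $1$.

Step 1 does not change the reduced system. Lemma 4.4 will be applied during step 2. After step 3, the nonconstant forms of step 1 belong to the reduced system.

We begin with $S$ idle stages, which have $v=0$ and no working cuts. Then put

$$M_0=S,\qquad M_{t+1}=M_t+\lfloor M_t^\beta\rfloor.$$

For each $t=0,\dots,S-1$ we run $d$ stages, indexed by $i=1,\dots,d$, with $\lfloor M_t^\beta\rfloor$ working cuts each. The increments of $M_t^{1-\beta}$ lie between $(1-\beta)/4$ and $1$. So $M_S=\Theta(S^{1/(1-\beta)})$, and the total number of working cuts has the same order.

Stage $(t,i)$ will have a *site* $y$, a unit vector with $|y-e_i|\le1/(4\sqrt d)$. Each of its working cuts $a^T(x-\hat x)\ge0$ will satisfy

$$|a+y|\le\omega,\qquad\big|a^T(x-\hat x)-(1-y^Tx)\big|\le\omega\quad\text{on }[-2,2]^d.\tag{9}$$

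Assume this for all earlier stages, and write $M=M_t$. We show how to carry out stage $(t,i)$.

**The ellipsoids are small.** For each $l\le d$, the reduced system contains at least $S$ copies of $1+\nu x_l\ge0$. It also contains at least $M-S$ working cuts with $|a+e_l|\le1/(2\sqrt d)$. All slacks are $O(1)$.

Let $B$ be optimal for the reduced system at some point. A leading left singular vector of $B$ has a coordinate of absolute value at least $1/\sqrt d$. So at least $M$ rows have $t_j=\Omega(\|B\|)$. Since the weights sum to $d$,

$$\|B\|=O(M^{-1/p})\tag{10}$$

at every interior point, throughout the stage.

**The site.** Choose $y$ uniformly from the prescribed spherical cap. The probability that $1-y^Ty'<4\omega$ for some earlier site $y'$ is $O(S\omega^{(d-1)/2})=o(1)$. Since $d-1>2p+4$, the expectation of $(1-y^Ty')^{-p-2}$ is $O(1)$. There are $O(M)$ earlier working cuts.

By Markov's inequality and (9), we can therefore fix $y$ with the following property. Every $x$ with $|x-y|\le\omega$ is interior to the reduced system at the start of the stage, and

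$$\sum_j\operatorname{dist}_j(x)^{-p-2}=O(M).\tag{11}$$

Here $j$ runs over the working cuts of earlier stages, and $\operatorname{dist}_j$ is the distance to the hyperplane of cut $j$.

**The forms.** By (10), a working cut has weight $O(M^{-1}\operatorname{dist}_j^{-p})$. The other rows have bounded length near $y$ and total weight at most $d$. So (11) gives $|\nabla W(y)|=O(1)$, with a constant that does not depend on $k$. Put

$$f=\nabla W(y)-\sum_{l=1}^d\frac{\nu e_l}{1+\nu y_l},\qquad v=\frac{f}{k-d-f^Ty}.$$

For a sufficiently large constant $k$, we have $|v|\le\nu$. With this choice $\nabla(W+g)(y)=0$, so $y$ minimizes $W+g$ at the start of step 2.

**The working cuts.** Let $W_l$ be the reduced barrier after $l$ working cuts of this stage. Define

$$\Phi_l(X)=8\nu^{-2}M^{2\theta}\,(W_l+g)(y+M^{-\theta}X),\qquad R=M^{\theta-\gamma},\qquad\Lambda=R^\eta.$$

We check that, for large $S$, these functions and the rescaled $x$-parts of the true centers obey the rules of the game.

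- *Admissibility.* This follows from Lemma 1.1(iii) and $\nabla^2g\succeq\nu^2I/4$.

- *Approximate minimality.* Choose $C_1$ so large that the second term of (8) is $O(1/M_S)$. This is possible because $m'=O(SJ)$. By Lemma 4.4 and (10), the error in $\Phi_l$ is $O(JM^{2\theta-\min\{1,2/p\}})$. This is $o(1)$, since $2\theta<\min\{1,2/p\}$ and $M\ge S$.

- *Rule (R1).* Adding an inequality can only increase the barrier. Consider a point at distance $M^{-\theta}\delta$ from the new cut, with $\delta\ge1$. Keeping the old optimal matrix, we see from (10) that $W_l$ increases by $O(M^{p\theta-1}\delta^{-p})=O(M^{-2\theta}\delta^{-p})$.

- *Rule (R2).* If $\Phi_l(X)<\min\Phi_0+R^2$, then $|X|<R$. So $x=y+M^{-\theta}X$ lies within $M^{-\gamma}\le\omega$ of $y$. Since $W_l\le F(\cdot,B)$ with equality at $x$,
$$D^2W_l(x;u)\le\sum_j\big(t_j^2\varphi''(t_j)+2w_j\big)\frac{(a_j^Tu)^2}{s_j^2}=O\Big(\sum_jw_j\frac{(a_j^Tu)^2}{s_j^2}\Big).$$
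By (10) and (11), the inequalities present before this stage contribute $O(|u|^2)$, and so does $g$. A cut of this stage at distance $M^{-\theta}\delta$ contributes $O\big((a^Tu)^2|a|^{-2}\delta^{-p-2}\big)$, because $(p+2)\theta=1$.

All these constants are below $\Lambda$ when $S$ is large. Lemma 4.2, with $b=-y$, now provides $\lfloor M^\beta\rfloor\le\lfloor R^\alpha\rfloor$ good rounds. Each is a central working cut with $|a+y|\le1/\Lambda$ and $|\hat x-y|\le M^{-\gamma}$. Since $4\sqrt d/\Lambda+M^{-\gamma}\le\omega$, condition (9) holds. This completes the stage.

**The remaining ball.** Split the $z$-coordinates into $\lfloor(n-d)/k\rfloor$ groups of size $k$, and use the groups cyclically. Each coordinate is then cut at most $T=O(J(S/n+1))$ times. By (9) and Lemma 4.3, the final polytope contains

$$\{x:|x|\le1/2\}\times[0,c_0^T]^{n-d}.$$

In the coordinates of the unit cube, it therefore contains a ball of radius $c_0^T/8$.

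Take $S=\lfloor c_1nL/\ln(nL)\rfloor$ with a small constant $c_1>0$. If $n\ge n_0$ and $L\ge C_0\ln n$ with $n_0$ and $C_0$ large, then $S$ is as large as required and $c_0^T/8\ge2^{-L}$. Hence

$$N_\varphi(n,L)=\Omega\big(S^{1/(1-\beta)}\big)=\Omega\big((nL)^{1+2/p-\epsilon}\big).\qquad\square$$
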